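# Sharp stability estimation of discounted Markov controlled processes in the Dudley metric

Claude

*Autonomous unpublished manuscript*

**Abstract:** A discrete-time Markov controlled process with bounded rewards is run under a policy that is optimal for an approximation of its noise distribution. Assuming Lipschitz rewards and dynamics, we bound the loss of discounted reward by a function of the Dudley distance $\varepsilon$ between the two distributions. No contraction or moment condition is imposed on the random Lipschitz coefficient of the dynamics. If the distribution dominating this coefficient has no atom at zero, the bound is asymptotically equal to the worst possible loss as $\varepsilon\to0$. Under moment conditions, the worst loss has order $\varepsilon$, $\varepsilon\log(1/\varepsilon)$, or $\varepsilon^\theta$. We find the best constants in the first two cases and the exponent in the third.

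**Keywords:** stability index, Dudley metric, best constant, random Lipschitz coefficient

**MSC 2020:** 90C31, 90C40, 93E20

## 1 Introduction

An optimal control problem is stable if a small error in the model causes only a small loss of performance. In the quantitative version of this question, a policy is computed for an approximating process and then used on the real one. The reward forfeited in this way is called the *stability index*. Estimates of this kind go back to [2,3]. Probability metrics were applied to such problems in [4,5], and convergence results without rates can be found in [6].

Our starting point is Theorem 2 of Gordienko and Ruiz de Chavez [1]. Let $\alpha$ be the discount factor, and let the one-step reward be bounded by $b$ and $L_0$-Lipschitz in the state. Let the dynamics be $L$-Lipschitz in the noise, and Lipschitz in the state with a random coefficient of mean $L_1$. If the action set does not depend on the state and $\alpha L_1<1$, they bound the stability index by

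$$\frac{\alpha}{(1-\alpha)^2}\left[\frac{2b}{1-\alpha}+\frac{2L_0L}{1-\alpha L_1}\right]\varepsilon,\tag{1.1}$$

where $\varepsilon$ is the Dudley distance between the real and the approximating noise distributions.

More general inequalities have since been obtained by Bozkurt et al. [7] and by Zhou, Song, and Yüksel [8]. They save a factor $(1-\alpha)^{-1}$ when the approximating process satisfies the same Lipschitz bounds as the real one. For a nonrandom coefficient $L_1>1/\alpha$, value functions are known to be Hölder continuous, with critical exponent $\log(1/\alpha)/\log L_1$ [9–11]. Combined with [7], this yields Hölder bounds on the stability index. The exponent is shown in [9] to be sharp for a problem of imitation learning. For perturbations in total variation, a tight bound on the change in value of a fixed policy is given in [12].

In this article, we determine the worst possible stability index up to a factor that tends to one as $\varepsilon\to0$. Theorem 1 is a stability inequality for an arbitrary distribution of the Lipschitz coefficient, and it allows state-dependent action sets. Theorem 2 shows that the inequality is asymptotically attained in the class of processes whose coefficient is stochastically dominated by a given positive random variable $\ell$. If $L_1=\mathbb E\ell<\infty$, Theorem 3 describes the worst index in this class as follows.

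- If $\alpha L_1<1$, it is at most (1.1) with $2b$ replaced by $(2-\alpha)b$, and this constant is the best possible.
- If $\alpha L_1=1$ and $\mathbb E[\ell\log\ell]<\infty$, it is asymptotically equal to
$$\frac{2L_0L}{(1-\alpha)^2\,\mathbb E[\ell\log\ell]}\;\varepsilon\log\frac1\varepsilon .$$
- If $\alpha L_1>1$, it has exact order $\varepsilon^\theta$, where $\alpha\,\mathbb E\ell^\theta=1$.

As in [1], the coefficient is restricted only under the real noise distribution. We also solve the variant in which it is restricted under both distributions. In that variant the linear upper bound is essentially known [7,8], and we show that its constant is optimal.

Several ingredients are borrowed. Splitting the index at the approximating value function is standard [7,8]. The accumulation of one-step errors under Lipschitz dynamics appears in [13]. The moment equation for $\theta$ and the associated change of measure come from the work of Kesten [14] and Goldie [15]. The device of making a controller repeat one small mistake is familiar from approximate dynamic programming [16, Ch. 6].

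## 2 Setting of the problem

Let $(\mathfrak X,d)$, $A$, and $(\mathbf S,\rho)$ be complete separable metric spaces of states, actions, and noise values. The actions available at $x$ form a nonempty compact set $A(x)$. The set $\mathbb K=\{(x,a):a\in A(x)\}$ and the map $F:\mathbb K\times\mathbf S\to\mathfrak X$ are measurable. The *real* and the *approximating* processes are

$$X_t=F(X_{t-1},a_t,\xi_t),\qquad \tilde X_t=F(\tilde X_{t-1},\tilde a_t,\tilde\xi_t),\qquad t=1,2,\dots\tag{2.1}$$

The sequences $(\xi_t)$ and $(\tilde\xi_t)$ are i.i.d., with distributions $G$ and $\tilde G$ and generic elements $\xi$ and $\tilde\xi$.

Fix $\alpha\in(0,1)$, $b>0$, and a measurable reward $r:\mathbb K\to[-b,b]$. For a policy $\pi$, put

$$V(x,\pi)=\mathbb E_x^\pi\sum_{t=1}^\infty\alpha^{t-1}r(X_{t-1},a_t),\qquad V_*(x)=\sup_\pi V(x,\pi).$$

Define $\tilde V$ and $\tilde V_*$ in the same way for the approximating process.

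**Assumption 1.** The function $V_*$ is measurable and satisfies

$$V_*(x)=\sup_{a\in A(x)}\{r(x,a)+\alpha\mathbb EV_*[F(x,a,\xi)]\},\qquad x\in\mathfrak X.\tag{2.2}$$

The same holds for $\tilde V_*$ with $\tilde\xi$ in place of $\xi$. There is a stationary policy $\tilde f_*$ with $\tilde V(\cdot,\tilde f_*)=\tilde V_*$.

**Remark 2.1.** These properties follow from the continuity assumption of [1] (see Proposition 2.1 and (3.21) there, and [17, Ch. 2]). They also hold if $r$, the maps $F(\cdot,\cdot,s)$, and the correspondence $A(\cdot)$ are continuous. In particular, they hold when $\mathfrak X$ and $A$ are finite.

For any such $\tilde f_*$, the *stability index* is

$$\Delta(x)=V_*(x)-V(x,\tilde f_*),\qquad x\in\mathfrak X.\tag{2.3}$$

We seek the smallest bound on $\Delta$ in terms of the distance between $G$ and $\tilde G$.

## 3 The results

The *Dudley metric* is

$$\mathbf d(G,\tilde G)=\sup\{|\mathbb E\varphi(\xi)-\mathbb E\varphi(\tilde\xi)|:\ \|\varphi\|+\operatorname{Lip}(\varphi)\le1\},$$

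where $\|\cdot\|$ is the uniform norm and $\operatorname{Lip}$ is the Lipschitz constant with respect to $\rho$.

Fix $L_0,L>0$ and a probability distribution $\nu$ on $[0,\infty)$, with mean $L_1\le\infty$.

**Assumption 2.** There is a measurable function $\overline L_1:\mathbf S\to[0,\infty)$ for which the following hold.

(a) For all $x,y\in\mathfrak X$ and $a\in A(x)$, there is $a'\in A(y)$ such that

$$|r(x,a)-r(y,a')|\le L_0d(x,y),\qquad d[F(x,a,s),F(y,a',s)]\le\overline L_1(s)d(x,y),\quad s\in\mathbf S.$$

(b) $d[F(x,a,s),F(x,a,s')]\le L\rho(s,s')$ for all $(x,a)\in\mathbb K$ and $s,s'\in\mathbf S$.

(c) $\overline L_1(\xi)$ is stochastically dominated by $\nu$.

Assumption 2 of [1] is the special case in which $A(x)=A$, $a'=a$, $\nu$ is the law of $\overline L_1(\xi)$, and $\alpha L_1<1$. Related Lipschitz conditions for state-dependent action sets are used in [18].

The next condition is optional. It follows from Assumption 2(c) if $\overline L_1$ is constant.

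**Assumption 3.** $\overline L_1(\tilde\xi)$ is also stochastically dominated by $\nu$.

We treat both cases together by writing $\gamma=0$ when Assumption 3 is imposed and $\gamma=2$ when it is not.

Put $\kappa=L_0L$ and $g(z)=\min\{2b,\kappa z\}$. Call a pair $(\ell,u)$ of finite nonnegative random variables *$\varepsilon$-admissible* if $\ell$ has law $\nu$ and

$$\mathbb E\min\{2p,qu\}\le(p+q)\varepsilon\qquad\text{for all }p,q\ge0.\tag{3.1}$$

Take i.i.d. copies $(\ell_t,u_t)$ of the pair. With empty products equal to one, define

$$P_t=u_1\ell_2\cdots\ell_t,\qquad Q_t=\sum_{k=2}^tu_k\ell_{k+1}\cdots\ell_t,\qquad J_c=\sum_{t=1}^\infty\alpha^t\,\mathbb Eg(P_t+cQ_t)\tag{3.2}$$

for $c=0,1,2$. Our bound is the nondecreasing function

$$\Omega_\gamma(\varepsilon)=\sup\left\{J_1+\frac{J_\gamma}{1-\alpha}:\ (\ell,u)\text{ is }\varepsilon\text{-admissible}\right\}.\tag{3.3}$$

It depends on the process only through $\alpha$, $b$, $\kappa$, and $\nu$.

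**Theorem 1.** *Under Assumptions 1 and 2,*

$$\sup_{x\in\mathfrak X}\Delta(x)\le\Omega_\gamma(\mathbf d(G,\tilde G))\tag{3.4}$$

*with $\gamma=2$. If Assumption 3 also holds, then (3.4) is true with $\gamma=0$.*

**Proof.** *Step 1: a coupling.* Let $\varepsilon=\mathbf d(G,\tilde G)$ and $\rho_\lambda=\min\{2\lambda,(1-\lambda)\rho\}$ for $\lambda\in[0,1]$. If $0<\lambda<1$, then $\rho_\lambda$ is a bounded metric generating the topology of $\mathbf S$. By the Kantorovich–Rubinstein theorem [19, Sec. 11.8], the minimum of $\int\rho_\lambda\,d\Gamma$ over couplings $\Gamma$ of $G$ and $\tilde G$ equals the supremum of $\mathbb E\varphi(\xi)-\mathbb E\varphi(\tilde\xi)$ over functions that are 1-Lipschitz for $\rho_\lambda$. After subtracting a constant, such a function has $\|\varphi\|\le\lambda$ and $\operatorname{Lip}(\varphi)\le1-\lambda$. So the minimum is at most $\varepsilon$. This is also true for $\lambda=0,1$, where $\rho_\lambda=0$.

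The couplings form a convex, weakly compact set. The integral is affine and continuous in $\Gamma$, and concave and continuous in $\lambda$. The minimax theorem [20] therefore gives

$$\min_\Gamma\max_\lambda\int\rho_\lambda\,d\Gamma=\max_\lambda\min_\Gamma\int\rho_\lambda\,d\Gamma\le\varepsilon .$$

Let $(\xi,\tilde\xi)$ have a minimizing law, and put $u=\rho(\xi,\tilde\xi)$. The choice $\lambda=p/(p+q)$ yields (3.1). By Assumption 2(c) and the quantile coupling, an enlarged probability space carries a variable $\ell\ge\overline L_1(\xi)$ with law $\nu$. The pair $(\ell,u)$ is $\varepsilon$-admissible.

*Step 2: comparison of values at two states.* For $z\ge0$, let $Z_0=z$ and $Z_t=\ell_tZ_{t-1}+cLu_t$, and set

$$U_c(z)=\sum_{t=0}^\infty\alpha^t\,\mathbb E\min\{2b,L_0Z_t\}.$$

This function is bounded and nondecreasing. Conditioning on the first pair gives

$$U_c(z)=\min\{2b,L_0z\}+\alpha\mathbb EU_c(\ell z+cLu),\qquad \alpha\mathbb EU_c(Lu)=J_c,\qquad U_1(0)=J_1.\tag{3.5}$$

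Let each of $\zeta,\zeta'$ be either $\xi$ or $\tilde\xi$, and let $v,v'$ be the corresponding value functions. Suppose that, for all $x,y,a$ and the action $a'$ of Assumption 2(a),

$$d[F(x,a,\zeta),F(y,a',\zeta')]\le\ell\,d(x,y)+cLu\quad\text{a.s.}\tag{3.6}$$

We claim that $v(x)-v'(y)\le U_c(d(x,y))$ for all $x,y$.

Indeed, $M=\sup_{x,y}\{v(x)-v'(y)-U_c(d(x,y))\}$ is finite. Write $z=d(x,y)$. For each $a\in A(x)$, using $a'$ in the optimality equation for $v'$ gives

$$\begin{aligned}r(x,a)+\alpha\mathbb Ev[F(x,a,\zeta)]-v'(y)&\le\min\{2b,L_0z\}+\alpha\mathbb EU_c(\ell z+cLu)+\alpha M\\&=U_c(z)+\alpha M.\end{aligned}$$

Taking the supremum over $a$, and then over $x,y$, we obtain $M\le\alpha M$. Thus $M\le0$, as claimed.

By Assumption 2, (3.6) holds for $(\zeta,\zeta')=(\xi,\tilde\xi)$ with $c=1$. It holds for $(\tilde\xi,\tilde\xi)$ with $c=2$, because replacing $\tilde\xi$ by $\xi$ moves each of the two points by at most $Lu$. Under Assumption 3, it holds for $(\tilde\xi,\tilde\xi)$ with $c=0$ and another variable $\ell\ge\overline L_1(\tilde\xi)$ of law $\nu$. This replacement does not change $U_0$. Consequently,

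$$V_*(x)-\tilde V_*(x)\le J_1,\qquad \tilde V_*(x)-\tilde V_*(y)\le U_\gamma(d(x,y)).\tag{3.7}$$

*Step 3: the loss.* Let $\Lambda=\tilde V_*-V(\cdot,\tilde f_*)$ and $a=\tilde f_*(x)$. Subtracting the one-step equations for the policy $\tilde f_*$ in the two processes, we get

$$\Lambda(x)=\alpha\mathbb E\{\tilde V_*[F(x,a,\tilde\xi)]-\tilde V_*[F(x,a,\xi)]\}+\alpha\mathbb E\Lambda[F(x,a,\xi)].$$

By (3.7) and Assumption 2(b), the first term is at most $\alpha\mathbb EU_\gamma(Lu)=J_\gamma$. Hence $\sup\Lambda\le J_\gamma/(1-\alpha)$. Adding the first inequality in (3.7) proves (3.4). □

To make the bound explicit, let $\Pi_j=\ell_1\cdots\ell_j$, put $\phi_0=0$, and define

$$\phi_c(\varepsilon)=\sum_{j=0}^\infty\alpha^j\,\mathbb E\min\{2b,(b+c\kappa\Pi_j)\varepsilon\},\qquad c=1,2.$$

**Corollary 3.1.** *For every $\nu$,*

$$\Omega_\gamma(\varepsilon)\le\frac{2\alpha}{1-\alpha}\,\phi_1(\varepsilon)+\frac{\alpha^2}{(1-\alpha)^2}\,\phi_\gamma(\varepsilon),\tag{3.8}$$

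*and $\Omega_\gamma(\varepsilon)\to0$ as $\varepsilon\to0$. If $\alpha L_1<1$, then $\Omega_\gamma(\varepsilon)\le C_\gamma\varepsilon$, where*

$$C_2=\frac{\alpha}{(1-\alpha)^2}\left[\frac{(2-\alpha)b}{1-\alpha}+\frac{2L_0L}{1-\alpha L_1}\right],\qquad C_0=\frac{2\alpha}{1-\alpha}\left[\frac b{1-\alpha}+\frac{L_0L}{1-\alpha L_1}\right].$$

**Proof.** The function $g$ is subadditive, and $u_k$ is independent of $\ell_{k+1}\cdots\ell_t$. For $c>0$, conditioning on this product and using (3.1) gives

$$\mathbb Eg(cu_k\ell_{k+1}\cdots\ell_t)\le\mathbb E\min\{2b,(b+c\kappa\Pi_{t-k})\varepsilon\}.$$

Summing over $k$ and $t$, we find $J_c\le\alpha\phi_1+\alpha^2\phi_c/(1-\alpha)$ for $c=0,1,2$. This implies (3.8). Convergence to zero follows by dominated convergence. For the last assertion, substitute $\phi_c(\varepsilon)\le[b/(1-\alpha)+c\kappa/(1-\alpha L_1)]\varepsilon$ for $c=1,2$. □

We now turn to sharpness. Fix $\alpha,b,L_0,L,\nu$. Let $\mathcal D_\gamma(\varepsilon)$ be the supremum of $\Delta(x)$ over all $x$, all choices of $\tilde f_*$, and all pairs of processes (2.1) with $\mathbf d(G,\tilde G)\le\varepsilon$ that satisfy Assumptions 1 and 2 (and Assumption 3 if $\gamma=0$).

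**Theorem 2.** *Suppose that $\nu(\{0\})=0$. For $\gamma\in\{0,2\}$ and every $\varepsilon>0$,*

$$\Omega_\gamma(\varepsilon)\left(1-\frac{\Omega_\gamma(\varepsilon)}b\right)\le\mathcal D_\gamma(\varepsilon)\le\Omega_\gamma(\varepsilon).\tag{3.9}$$

*In particular, $\mathcal D_\gamma(\varepsilon)/\Omega_\gamma(\varepsilon)\to1$ as $\varepsilon\to0$. The lower bound remains true for processes with two actions and finite $\mathfrak X$ and $\mathbf S$, however $\tilde f_*$ is chosen.*

**Proof.** The upper bound is Theorem 1, and the limit follows from (3.9) and Corollary 3.1. For the lower bound, we may assume that $\Omega_\gamma(\varepsilon)<b$. Fix an $\varepsilon$-admissible pair and put $J=J_1+J_\gamma/(1-\alpha)<b$. It suffices to prove that $\mathcal D_\gamma(\varepsilon)\ge J(1-J/b)$.

In the process constructed below, the controller can pay for a small favorable displacement. The displacement occurs under $\tilde G$ but never under $G$, so in the real process the payment is made repeatedly.

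*Step 1: discretization.* For $n\ge2$, let $[y]_n=\min\{n,\lfloor ny\rfloor/n\}$ and

$$\ell^{(n)}=[\ell]_n,\qquad u^{(n)}=(1-1/n)[u]_n+\varepsilon/n>0.$$

The variable $u^{(n)}$ satisfies (3.1), since

$$\mathbb E\min\{2p,qu^{(n)}\}\le\big(p+q(1-1/n)\big)\varepsilon+q\varepsilon/n=(p+q)\varepsilon.$$

Index the finitely many values of $(\ell^{(n)},u^{(n)})$ by *letters* $i\in I$. Write these values as $(\ell(i),u(i))$ and their probabilities as $\mu(i)>0$. Let $I_+=\{i:\ell(i)>0\}$.

For a word $\mathbf i=(i_1,\dots,i_t)\in I_+^t$, let $\mu(\mathbf i)=\mu(i_1)\cdots\mu(i_t)$. Let $P=P(\mathbf i)$ and $Q=Q(\mathbf i)$ be given by (3.2) with the values of these letters. For $j\in I_+$, define

$$w(j)=\frac1{\mu(j)}\sum_{t=1}^n\alpha^{t-1}\sum_{\mathbf i\in I_+^t,\ i_1=j}\mu(\mathbf i)\,g(P+\gamma Q),$$

and put

$$W=\alpha\sum_{j\in I_+}\mu(j)w(j),\qquad \Psi=\sum_{t=1}^n\alpha^t\sum_{\mathbf i\in I_+^t}\mu(\mathbf i)\,g(P+Q).$$

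Since $\ell>0$ a.s., dominated convergence gives $\Psi\to J_1$ and $W\to J_\gamma$ as $n\to\infty$. Take $n$ so large that $I_+\ne\emptyset$ and $\Psi+W\le b$.

Call $j$ *good* if $j\in I_+$ and $w(j)\le b$. Let $\chi$ be the total probability of all other letters in $I$. By Markov's inequality, $\chi\le\mathbb P(\ell<1/n)+W/(\alpha b)$. Therefore

$$\limsup_{n\to\infty}\frac{\alpha\chi}{1-\alpha}\le\frac Jb.\tag{3.10}$$

*Step 2: the process.* Let $A(x)=A=\{0,1\}$ and $\mathbf S=I\times\{0,1\}$. The distribution $G$ gives mass $\mu(i)$ to $(i,0)$, and $\tilde G$ gives mass $\mu(i)$ to $(i,1)$.

There are an initial state $o$ and an absorbing state $\dagger$. The other states are triples $(k,\mathbf i,z)$, where $0\le k\le n$, $\mathbf i$ is a word over $I_+$ of length $1\le|\mathbf i|\le n$, and $z\in\mathbb R$. The *decision states* are $o$ and the triples $(k,j,z)$ in which $1\le k<n$ and $j$ is a single good letter.

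Under action $a$ and noise $(i,e)$, the next state is given by the first applicable rule.

1. It is $\dagger$ if $i\notin I_+$, if the current state is $\dagger$, or if the current word has length $n$.
2. From $o$, it is $(0,i,-e\,u(i))$ if $a=0$, and $(1,i,e\,u(i))$ if $a=1$.
3. From a decision state $(k,j,z)$ with $a=1$, it is $(k+1,i,e\,u(i))$.
4. From $(k,\mathbf i,z)$, it is $(k,\mathbf ii,\ell(i)z+e\sigma u(i))$, where $\mathbf ii$ is the extended word and
$$\sigma=\begin{cases}-1,&k=0,\\ \gamma/2,&k\ge1,\ z>0,\\ -\gamma/2,&k\ge1,\ z\le0.\end{cases}$$

Give $o$, $(k,\mathbf i,z)$, and $\dagger$ the *levels* $0$, $k+|\mathbf i|$, and $2n+1$. Every transition from a state other than $\dagger$ raises the level. Let $\mathfrak X$ consist of $o$, the points $(k,j,0)$ with $1\le k\le n$ and $j\in I_+$, and all states reachable from them. This set is finite, so Assumption 1 holds.

Let $\delta=b/n$ and $h(y)=\max\{-b,\min\{b,\kappa y\}\}$. Note that $h(\pm y/2)=\pm g(y)/2$ for $y\ge0$. Set

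$$r(\dagger,a)=r(o,0)=0,\qquad r(o,1)=\delta-\frac{\Psi+W}2 .$$

At a decision state $(k,j,z)$, action 1 earns $\delta-(w(j)+W)/2$. In all remaining cases,

$$r((k,\mathbf i,z),a)=\begin{cases}h\big(z+(P+Q)/2\big),&k=0,\\ h(z-P/2),&k\ge1.\end{cases}$$

Then $|r|\le b$. The two actions have identical effects outside decision states.

*Step 3: the Lipschitz conditions.* The *type* of $(k,\mathbf i,z)$ is $(k,\mathbf i)$, while $o$ and $\dagger$ each have a type of their own. Put $\eta=\min\{1,\min_{i\in I_+}\ell(i)\}$ and choose $K$ with

$$K\eta^{2n+1}\ge\max\Big\{2b/L_0,\ 2L\max_{\mathfrak X}|z|\Big\}.$$

For states of the same type, let $d=L|z-z'|$. For states of different types, let $d=K\eta^N$, where $N$ is the smaller of their levels. The distances between types form an ultrametric and are at least as large as all distances within a type. So $d$ is a metric, and $d\le K\eta^N$ for every pair of states.

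We check Assumption 2(a) with $a'=a$. The reward is $L_0$-Lipschitz within a type because $h$ is $\kappa$-Lipschitz, and between types because $L_0d\ge2b$.

If $i\notin I_+$, the map $F(\cdot,a,(i,e))$ is constant. Let $i\in I_+$. For two states of different types, a transition raises the smaller level by at least one, so it multiplies their distance by at most $\eta\le\ell(i)$. Two states of the same type follow the same rule. If $e=0$ or $\gamma=0$, their distance either becomes zero or is multiplied by $\ell(i)$.

We can thus take $\overline L_1(i,e)=\ell(i)$ whenever $e=0$ or $\gamma=0$. Otherwise, some finite constant works because $\mathfrak X$ is finite. Since $\ell^{(n)}\le\ell$, Assumption 2(c) holds, and so does Assumption 3 when $\gamma=0$.

On $\mathbf S$, let $\rho((i,0),(i,1))=u(i)$. Place points with different letters at a common distance exceeding both $\max_iu(i)$ and $\operatorname{diam}(\mathfrak X)/L$. Changing only $e$ preserves the type of the next state and changes its $z$-coordinate by at most $u(i)$. Hence Assumption 2(b) holds. Finally, $\mathbf d(G,\tilde G)\le\varepsilon$ follows from (3.1), because

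$$|\mathbb E\varphi(\xi)-\mathbb E\varphi(\tilde\xi)|\le\mathbb E\min\{2\|\varphi\|,\operatorname{Lip}(\varphi)u^{(n)}\}.$$

*Step 4: the policy $\tilde f_*$.* After action 0, no further decision state is visited. Under $\tilde G$, and until absorption, the triples visited when action 0 is used are as follows.

| Starting state | Coordinate $z$ | One-step reward | Total expected reward |
|---|---|---|---|
| $o$ | $-(P+Q)$ | $-g(P+Q)/2$ | $-\Psi/2$ |
| $(k,j,0)$, $k\ge1$ | $-\gamma Q/2$ | $-g(P+\gamma Q)/2$ | $-w(j)/2$ |
| $(k,j,u(j))$, $k\ge1$ | $P+\gamma Q/2$ | $g(P+\gamma Q)/2$ | $w(j)/2$ |

Let $\tilde H(x,a)=r(x,a)+\alpha\mathbb E\tilde V_*[F(x,a,\tilde\xi)]$. Let $x$ be $o$ or a decision state $(k,j,0)$. The third row gives $\tilde H(x,1)\ge r(x,1)+W/2$. By the first two rows, $r(x,1)+W/2=\tilde H(x,0)+\delta$. So every optimal $\tilde f_*$ selects action 1 at these states.

*Step 5: the real process.* Under $G$, starting from $o$, the coordinate $z$ is always zero. Action 0 at $o$ earns $\Psi/2$ in total, so $V_*(o)\ge\Psi/2$. Put

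$$v_k(j)=V((k,j,0),\tilde f_*),\qquad y_k=\frac W2-\alpha\sum_{j\in I_+}\mu(j)v_k(j),\qquad 1\le k\le n.$$

By Step 4, $V(o,\tilde f_*)=\delta-\Psi/2-y_1$. Hence

$$\Delta(o)\ge\Psi+y_1-\delta.\tag{3.11}$$

Let $k<n$. For a good letter, Step 4 gives $v_k(j)=\delta-w(j)/2-y_{k+1}$. For any other $j\in I_+$, the one-step rewards until absorption are

$$h(-P/2)\le-\tfrac12g(P+\gamma Q)+g(Q).$$

Here we used $h(y+y')\le h(y)+g(y')$ for $y'\ge0$, and $\gamma\le2$. The quantity $Q$ vanishes on one-letter words, and $Q(i_1,\dots,i_t)=(P+Q)(i_2,\dots,i_t)$ for $t\ge2$. Summation therefore gives $v_k(j)\le-w(j)/2+\Psi$. Combining the two cases,

$$y_k\ge W-\alpha(\delta+\chi\Psi)+\alpha(1-\chi)y_{k+1},\qquad 1\le k<n.$$

Also $y_n\ge0$, since $h(-P/2)\le0$. Iterate the recursion and use $1-k\chi\le(1-\chi)^k\le1$. Together with (3.11), this yields

$$\Delta(o)\ge\left(\Psi+\frac W{1-\alpha}\right)\left(1-\frac{\alpha\chi}{1-\alpha}\right)-\frac{\delta+\alpha^{n-1}W}{1-\alpha}.$$

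By (3.10), the lower limit of the right-hand side as $n\to\infty$ is at least $J(1-J/b)$. □

It remains to evaluate $\Omega_\gamma$. Let $R_{t,c}$ be the value of $P_t+cQ_t$ when $u\equiv1$. Put $t_c=t$ for $c>0$ and $t_0=1$. For $0<\varepsilon<2$ and $\tau=1-\varepsilon/2$, define

$$\overline J_c(\varepsilon)=\sum_{t=1}^\infty\alpha^t\left[2b(1-\tau^{t_c})+\tau^{t_c}\,\mathbb Eg(\varepsilon R_{t,c}/\tau)\right].$$

Also put $B_0=2\alpha/(1-\alpha)$ and $B_2=2\alpha/(1-\alpha)^2$. As $\varepsilon\to0$, the symbol $\sim$ means that the ratio of the two sides tends to one, and $\asymp$ that it stays between positive constants.

**Theorem 3.** *Suppose that $\nu(\{0\})=0$. Let $\ell$ have law $\nu$, and let $\gamma\in\{0,2\}$.*

(a) *If $\alpha L_1<1$, then $\mathcal D_\gamma(\varepsilon)\sim C_\gamma\varepsilon$. Thus $C_\gamma$ is the smallest constant for which a linear stability inequality holds.*

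(b) *If $\alpha L_1=1$ and $m=\alpha\mathbb E[\ell\log\ell]<\infty$, then*

$$\mathcal D_\gamma(\varepsilon)\sim\frac{B_\gamma L_0L}{m}\,\varepsilon\log\frac1\varepsilon.$$

(c) *If $\alpha\mathbb E\ell^\theta=1$ and $\mathbb E[\ell^\theta\log\ell]<\infty$ for some $\theta\in(0,1)$, then $\mathcal D_\gamma(\varepsilon)\asymp\varepsilon^\theta$. Such a $\theta$ exists whenever $1<\alpha L_1<\infty$.*

(d) *If $\nu$ is concentrated at one point, then $\Omega_\gamma(\varepsilon)=\overline J_1(\varepsilon)+\overline J_\gamma(\varepsilon)/(1-\alpha)$ for $0<\varepsilon<2$.*

**Proof.** By Theorem 2, we may work with $\Omega_\gamma$ throughout. Put $\beta_c=\alpha+c\alpha^2/(1-\alpha)$, so that $B_\gamma=\beta_1+\beta_\gamma/(1-\alpha)$.

*Parts (a) and (d).* Let $\bar u$ be independent of $\ell$, equal to $\infty$ with probability $\varepsilon/2$ and to $\varepsilon/\tau$ otherwise. For $p\ge0$ and $q>0$,

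$$\mathbb E\min\{2p,q\bar u\}=\min\{2p,(p+q)\varepsilon\}.\tag{3.12}$$

Hence $(\ell,\min\{\bar u,N\})$ is $\varepsilon$-admissible. Letting $N\to\infty$ and using $\ell>0$, we obtain

$$\Omega_\gamma(\varepsilon)\ge\overline J_1(\varepsilon)+\frac{\overline J_\gamma(\varepsilon)}{1-\alpha}.\tag{3.13}$$

By Fatou's lemma,

$$\liminf_{\varepsilon\to0}\frac{\overline J_c(\varepsilon)}\varepsilon\ge\sum_{t=1}^\infty\alpha^t\,(b\,t_c+\kappa\mathbb ER_{t,c}).$$

The sum $\sum_t\alpha^tt_c$ equals $\alpha/(1-\alpha)^2$ for $c>0$ and $\alpha/(1-\alpha)$ for $c=0$. If $\alpha L_1<1$, then $\sum_t\alpha^t\mathbb ER_{t,c}=\beta_c/(1-\alpha L_1)$. Substitution in (3.13) gives $\liminf\Omega_\gamma(\varepsilon)/\varepsilon\ge C_\gamma$. With Corollary 3.1, this proves (a).

For constants $z\in[0,\infty]$ and $\lambda>0$, with $g(\infty)=2b$, we have

$$g(z+\lambda u)=g(z)+\min\{2b-g(z),\kappa\lambda u\}.$$

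By (3.1) and (3.12), replacing an admissible $u$ by $\bar u$ cannot decrease the expectation of this expression. If $\ell$ is constant, we can therefore replace the $u_k$ in $P_t+cQ_t$, one at a time, by independent copies of $\bar u$. This gives $J_c\le\overline J_c(\varepsilon)$, and (d) follows from (3.13).

*Parts (b) and (c).* If $1<\alpha L_1<\infty$, the existence of $\theta$ follows from the continuity of $s\mapsto\alpha\mathbb E\ell^s$ on $[0,1]$. The logarithmic moment is then finite because $\theta<1$ and $\mathbb E\ell<\infty$.

Let $S(z)=\sum_{j\ge0}\alpha^j\mathbb Eg(z\Pi_j)$. Then

$$\phi_c(\varepsilon)\le\frac{b\varepsilon}{1-\alpha}+S(c\varepsilon).\tag{3.14}$$

The choice $u\equiv\varepsilon$ is admissible, and $R_{t,c}\ge R_{N,c}\,\ell_{N+1}\cdots\ell_t$ for $t\ge N$. So for this choice,

$$J_c\ge\alpha^N\,\mathbb ES(\varepsilon R_{N,c}),\qquad N\ge1.\tag{3.15}$$

We next estimate $S$, taking $\theta=1$ in case (b). The formula $\hat\nu(B)=\alpha\mathbb E[\ell^\theta;\log\ell\in B]$ defines a probability distribution on $\mathbb R$ with finite mean $m=\alpha\mathbb E[\ell^\theta\log\ell]$. Since $\int e^{-\theta s}\hat\nu(ds)=\alpha<1$, Jensen's inequality gives $m>0$. The same identity shows that the renewal measure $\mathcal U=\sum_{j\ge0}\hat\nu^{*j}$ satisfies $\mathcal U((-\infty,y])\le e^{\theta y}/(1-\alpha)$.

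The renewal theorem on the line [21, Sec. XI.9] states that $\mathcal U((y,y+\lambda])\to\lambda/m$ as $y\to\infty$. Here $\lambda$ is the span if $\hat\nu$ is arithmetic, and any positive number otherwise. Consequently,

$$\sup_y\,\mathcal U((y,y+\lambda])<\infty,\qquad \lim_{y\to\infty}\frac{\mathcal U((-\infty,y])}y=\frac1m .$$

With $y=\log(2b/(\kappa z))$, a change of measure gives

$$S(z)=2b\,e^{-\theta y}\int\min\{e^{-\theta(s-y)},e^{(1-\theta)(s-y)}\}\,\mathcal U(ds).$$

If $\theta<1$, the integrand decays exponentially on both sides of $y$. So the integral stays between positive constants for large $y$, and $S(z)\asymp z^\theta$. Now (c) follows from (3.8), (3.14), and (3.15) with $N=1$.

If $\theta=1$, the integral equals $\mathcal U((-\infty,y])+O(1)$, so $S(z)\sim(\kappa/m)\,z\log(1/z)$. Inequalities (3.8) and (3.14) give the upper estimate in (b). By (3.15) and Fatou's lemma,

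$$\liminf_{\varepsilon\to0}\frac{J_c}{\varepsilon\log(1/\varepsilon)}\ge\frac\kappa m\,\alpha^N\mathbb ER_{N,c}=\frac\kappa m\left(\alpha+c\sum_{k=2}^N\alpha^k\right).$$

The right-hand side tends to $\kappa\beta_c/m$ as $N\to\infty$. This gives the matching lower estimate. □

**Remark 3.1.** Theorems 2 and 3 concern the worst case over a class, and the extremal process depends on $\varepsilon$. A particular process may be more stable. In case (c) with a nonconstant $\ell$, the asymptotic equivalent of $\mathcal D_\gamma$ is the variational expression (3.3), of which we have evaluated only the order.

## 4 Examples

**Example 1.** The orders in Theorem 3(b) and (c) already occur for fixed dynamics on an interval. The following is a controlled version of an example in [9]. Let $\mathfrak X=[-1,1]$, $A=\{-1,1\}$, $\mathbf S=\mathbb R$, $r(x,a)=x$, and

$$X_t=\max\{-1,\min\{1,L_1X_{t-1}+a_t\xi_t\}\},\qquad L_1\ge1/\alpha.$$

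Assumptions 1–3 hold with $b=L_0=L=1$ and $\overline L_1\equiv L_1$. Take $\xi\equiv\varepsilon/2$ and $\tilde\xi\equiv-\varepsilon/2$, so that $\mathbf d(G,\tilde G)\le\varepsilon$. By monotonicity, the constant action $1$ is optimal for the real process, and $\tilde f_*\equiv-1$ is optimal for the approximating one. Therefore

$$\Delta(0)=\sum_{t=1}^\infty\alpha^t\min\{2,\varepsilon(1+L_1+\dots+L_1^{t-1})\}\ge\alpha S(\varepsilon).$$

By Theorem 3 and its proof, $\Delta(0)\asymp\varepsilon\log(1/\varepsilon)$ if $\alpha L_1=1$. If $\alpha L_1>1$, then $\Delta(0)\asymp\varepsilon^\theta$ with $\theta=\log(1/\alpha)/\log L_1$.

**Example 2.** (*Harvesting a renewable resource*) An amount $a_t\in[0,X_{t-1}]$ is removed from a stock, and the remainder grows by a random factor $\xi_t\ge0$ up to a capacity $M$:

$$X_t=\min\{\xi_t(X_{t-1}-a_t),M\},\qquad \mathfrak X=[0,M].$$

Suppose that $|r|\le b$ and $|r(x,a)-r(y,a')|\le L_0\max\{|x-y|,|a-a'|\}$. Assumption 1 holds by Remark 2.1.

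Given $a\in[0,x]$, take $a'=\min\{a,y\}$. Then both $|a-a'|$ and $|(x-a)-(y-a')|$ are at most $|x-y|$. So Assumption 2 holds with $L=M$, $\overline L_1(s)=s$, and $\nu=G$.

Here the condition $\alpha L_1<1$ says that the expected growth does not compensate for discounting. For $r(x,a)=a$, it makes harvesting the whole stock at once optimal. The opposite case is therefore the one of interest.

Let $\log\xi$ be normal with mean $m_0$ and variance $\sigma_0^2>0$, and suppose that $\alpha\mathbb E\xi>1$. Theorem 3(c) and the boundedness of $\Delta$ give

$$\sup_{x\in[0,M]}\Delta(x)\le C\,\mathbf d(G,\tilde G)^\theta,\qquad \theta=\frac{\sqrt{m_0^2+2\sigma_0^2\log(1/\alpha)}-m_0}{\sigma_0^2}\in(0,1),$$

where $C$ does not depend on $\tilde G$. The inequality holds for every distribution $\tilde G$ on $[0,\infty)$. In particular, it holds for every realization of an empirical distribution of observed growth factors.
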